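# Learning a Two-Parameter Equilibrium: A Sharp Threshold for Restrictions on the Jacobian

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A forecaster announces two numbers, agents respond, and the mean outcome is an unknown Lipschitz function $f$ of the announcement. We ask which restrictions $W(Df)\le\theta$, imposed on averages over sufficiently small squares, allow a self-confirming forecast to be found quickly. For every continuous $W$, the critical level of $\theta$ is the quasiconvex envelope of $W$ at the identity matrix. Below that level, a randomized search with known prior bounds attains bias $\varepsilon$ from $O(\log^3(1/\varepsilon))$ exact evaluations on average, or from about $\varepsilon^{-2}$ noisy observations. Above it, on the unit square and with a large enough Lipschitz bound, every rule needs about $\varepsilon^{-1}$ evaluations or $\varepsilon^{-3}$ observations in the worst case. The critical level itself is left open. The divergence condition of Flåm and Sandsmark is the case where $W$ is the trace.

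*Key words:* learning, rational expectations, Nash equilibrium, Brouwer fixed point, divergence, quasiconvexity, sample complexity.

*JEL classification:* C62, C63, C72, D83.

## 1. INTRODUCTION

Our subject is a market, or a game, in which all decisions rest on a public forecast $p=(p_1,p_2)$ of two numbers. The forecast lies in a compact convex set $\mathbb P$. After the agents have acted, an outcome $F(p,\xi)\in\mathbb P$ is observed, where $\xi$ is a random shock. Nobody knows the mean outcome $f(p):=EF(p,\xi)$. Call $|f(p)-p|$ the *bias* of $p$, and call $p$ an *$\varepsilon$-steady state* if its bias is at most $\varepsilon$. *What must be known about $f$ for such a state to be learned quickly?*

The setting comes from Flåm and Sandsmark (2000), whose Cournot firms forecast the price and the slope of demand. They show that a moving average of outcomes converges to a steady state if $f$ is $C^1$, has isolated fixed points, and satisfies

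$$\operatorname{div}f<2. \tag{1}$$

Keenan and Rader (1985) and Corchón and Mas-Colell (1996) use related planar arguments. These results do not say how long learning takes, or which other assumptions could replace (1).

The literature on computation describes two extremes. For a general Lipschitz map in the plane, the number of evaluations needed is of order $1/\varepsilon$; see Hirsch, Papadimitriou and Vavasis (1989), Chen and Deng (2008), and, for randomized rules, Chen and Teng (2007). A power of $\log(1/\varepsilon)$ suffices for contractions (Sikorski, 2001; Chen, Li and Yannakakis, 2024; Haslebacher et al., 2025). The work closest to ours is Hollender, Lawrence and Segal-Halevi (2023), who obtain such a bound for planar root finding when one component is monotone in one variable. Condition (1) supplies neither contraction nor monotonicity.

We treat all continuous restrictions on the Jacobian together. Let $W$ be any continuous real function on $2\times2$ matrices, and suppose that $W(Df)\le\theta$, at least on average over small squares. Put

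$$W^*:=\inf_u\int_{[0,1]^2}W(\mathrm{Id}+Du(x))\,dx\in[-\infty,W(\mathrm{Id})], \tag{2}$$

where $u:[0,1]^2\to\mathbb R^2$ is Lipschitz and vanishes on the boundary. This is the formula for the quasiconvex envelope of $W$ at the identity (Morrey, 1952; Dacorogna, 2008). We show that $W^*$ separates two regimes. In the table, the powers of $\varepsilon$ and $T$ omit logarithmic factors.

| | $\theta<W^*$ | $\theta>W^*$ |
|---|---|---|
| Exact evaluations | $O(\log^3(1/\varepsilon))$ | at least $\varepsilon^{-1}$ |
| Noisy observations | at most $\varepsilon^{-2}$ | at least $\varepsilon^{-3}$ |
| Total bias in $T$ periods | at most $T^{1/2}$ | at least $T^{2/3}$ |

The upper bounds assume a known Lipschitz bound and a known margin. They need neither second derivatives nor isolated steady states. The lower bounds hold in the worst case on the unit square, for a Lipschitz bound depending on $W$ and $\theta$.

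For the trace, $W^*=2$, so the constant in (1) is a threshold for every method of learning. For the determinant, $W^*=1$. We know of no earlier polylogarithmic bound for Lipschitz maps in either case. Our rule is more elaborate than a moving average and is meant for a public forecaster. The agents merely respond to its announcements.

The argument rests on one observation. If $f(p)-p$ were small all around the edge of a large region, it would nearly be a test function in (2). When $\theta<W^*$ this cannot happen, and the result is an isoperimetric inequality. A random walk can then reach places where the bias is large, and where winding numbers are cheap to compute. The standard tools involved are the decomposition of Whitney (1934), the Cheeger inequality for Markov chains (Dodziuk, 1984; Lawler and Sokal, 1988), and subdivision guided by winding numbers.

Section 2 gives the rule and the upper bounds. Section 3 presents examples, ending with the hard instances. Section 4 turns to games and to other numbers of parameters.

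## 2. REPEATED FORECASTING

We first fix notation. Rescaling leaves Jacobians unchanged, so assume $\mathbb P\subset[0,1]^2$. Matrices carry the operator norm $\|\cdot\|$. For a set, $|\cdot|$ denotes area. Dyadic squares are closed, and their sides are integer powers of 2.

Fix $W$, $\theta$, a number $L\ge1$, and a dyadic length $h$. A map $f:\mathbb P\to\mathbb P$ is *admissible* if it is $(L-1)$-Lipschitz and

$$\frac1{|S|}\int_SW(Df)\le\theta\quad\text{for every dyadic square }S\subset\mathbb P\text{ of side }h. \tag{3}$$

If $W(Df)\le\theta$ almost everywhere, then (3) holds for every $h$. When $\theta<W^*$, set

$$M:=\max_{\|A\|\le49L}\{W(A)-\theta\},\qquad \kappa:=\frac{LM}{W^*-\theta}\ge L.$$

Let $\Pi$ be the projection onto $\mathbb P$, and define

$$g(x):=f(\Pi x)-x,\qquad x\in\mathbb R^2.$$

This field is $L$-Lipschitz. Since $f(\Pi x)\in\mathbb P$, the number $|g(x)|$ bounds both $\operatorname{dist}(x,\mathbb P)$ and the bias of $\Pi x$.

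To prepare for noise, we let an *evaluation* at $x$ return $\hat g(x)$, where $\hat g$ is any fixed function with

$$|\hat g(x)-g(x)|\le\max\{|g(x)|,\varepsilon\}/100. \tag{4}$$

All constants hidden in $O(\cdot)$ in this section are absolute.

**Theorem 1** (Fast search below the threshold). *Suppose $\theta<W^*$, $0<\varepsilon\le1$ and $h\le\varepsilon/(40L)$. There is a randomized search, depending only on $\mathbb P,L,\kappa,\varepsilon$, which for every admissible $f$ stops almost surely at an $\varepsilon$-steady state. Its expected number of evaluations is*

$$O\big(\kappa^{11}\log^3(2L/\varepsilon)\big).$$

**Proof.** Write $\ell:=\log(2L/\varepsilon)$. Let $s_0$ be the dyadic length with $\varepsilon/(40L)<s_0\le\varepsilon/(20L)$.

*Step 1: Tiles.* A dyadic square of side $s\ge s_0$ and center $c$ *passes* if $|\hat g(c)|\ge10Ls$. Otherwise it *fails*. The error in (4) is at most $|g(c)|/100+0.4Ls$. Therefore

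$$\text{passing implies }|g(c)|\ge9.5Ls,\qquad\text{failing implies }|g(c)|\le10.6Ls. \tag{5}$$

If a square of side $s_0$ fails, then $\Pi c$ is an $\varepsilon$-steady state. The search stores all its evaluations and stops as soon as it meets such a square. Each subroutine below either stops in this way or delivers what is claimed for it.

By (5) and the Lipschitz bound, the children of a passing square of side greater than $s_0$ pass. Also, all sufficiently large squares containing a given point fail. Define a *tile* to be a passing square whose parent fails, or a failing square of side $s_0$. The tiles cover the plane and have disjoint interiors.

Put $w(x):=\max\{|g(x)|/L,8s_0\}$, a 1-Lipschitz function. Applying (5) to a tile and its parent gives

$$8s\le w(x)\le23s\quad\text{on every tile of side }s. \tag{6}$$

Call two distinct tiles *neighbors* if they intersect. By (6), their sides differ by a factor less than 4, hence by at most 2. A tile of side $s$ thus has at most 12 neighbors, and together with them it covers its $s/2$-neighborhood.

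The neighbors of a tile can be found with $O(1)$ evaluations. The tile containing a given point is found by testing successive ancestors of a square of side $s_0$. This takes $O(\ell)$ evaluations, because all points that we locate will lie within an absolute distance of $\mathbb P$.

A polygonal curve is *certified* once it has been cut into segments, each lying in a square known to pass. On a passing square, $|g(x)-\hat g(c)|\le|\hat g(c)|/4$. So $g$ does not vanish there, and it makes an angle below $\pi/4$ with $\hat g(c)$. Along a closed certified curve, the winding number of $g$ is therefore known without further evaluations. It is the sum of the signed angles between the values $\hat g(c)$ of consecutive squares, divided by $2\pi$.

*Step 2: An isoperimetric inequality.* Let $\mathcal E$ be a finite nonempty set of tiles, with total area $|\mathcal E|$. Let $\partial\mathcal E$ consist of its members that have a neighbor outside $\mathcal E$. We claim that

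$$|\mathcal E|\le2000\,\kappa\,|\partial\mathcal E|. \tag{7}$$

Let $U$ be the interior of the union of $\mathcal E$, and put $\mathcal E^\circ:=\mathcal E\setminus\partial\mathcal E$. Define

$$\chi(x):=\min\{1,\ 46\operatorname{dist}(x,U^c)/w(x)\},\qquad u:=\chi g.$$

The Lipschitz function $\chi$ vanishes outside $U$. By (6), it equals 1 on the tiles of $\mathcal E^\circ$. Almost everywhere $|\nabla\chi|\le47/w$. Hence $|g||\nabla\chi|\le47L$ and $\|\mathrm{Id}+Du\|\le49L$.

By Vitali's covering theorem, finitely many disjoint, scaled translates of $\overline U$ fill all but an arbitrarily small part of the open unit square. Placing correspondingly scaled copies of $u$ on them gives test functions for (2). Consequently

$$\int_UW(\mathrm{Id}+Du)\ge W^*|U|.$$

On a tile of $\mathcal E^\circ$ contained in $\mathbb P$ we have $\mathrm{Id}+Du=Df$. Such a tile is a union of squares of side $h$, so (3) applies to it. Let $\mathcal E'$ be the set of tiles of $\mathcal E^\circ$ not contained in $\mathbb P$. Then

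$$(W^*-\theta)|\mathcal E|\le M\big(|\partial\mathcal E|+|\mathcal E'|\big). \tag{8}$$

It remains to bound $|\mathcal E'|$. A tile of side $s$ in $\mathcal E'$ contains a point outside $\mathbb P$. By convexity, half of the open disc of radius $s/2$ about that point lies in $U\setminus\mathbb P$. This half-disc has area at least $s^2/3$, and almost every point belongs to at most 13 of the half-discs. Thus $|\mathcal E'|\le39|U\setminus\mathbb P|$.

The field $v(x):=x-\Pi x$ has $\operatorname{div}v\ge0$ almost everywhere, since $\|D\Pi\|\le1$. Outside $\mathbb P$ it has $\operatorname{div}v\ge1$, since $D\Pi$ has rank at most one there. Using $|v|\le|g|$ and integrating by parts,

$$|U\setminus\mathbb P|\le|\partial\mathcal E|+\int\chi\operatorname{div}v=|\partial\mathcal E|-\int\nabla\chi\cdot v\le48L|\partial\mathcal E|.$$

Substitution in (8) proves (7).

*Step 3: Climbing to a large tile.* Consider the random walk which moves from a tile $S$ to each neighbor $S'$ with probability $\min\{1,|S'|/|S|\}/24$, and otherwise stays. Its transition operator $K$ is self-adjoint for the norm $\|\psi\|^2=\sum_S|S|\psi(S)^2$.

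Give the edge $SS'$ the weight $a_{SS'}:=\min\{|S|,|S'|\}/24$. By (7), the edges leaving a finite set $\mathcal E$ have total weight at least $\phi|\mathcal E|$, where $\phi:=1/(200000\kappa)$. The edges at $S$ have total weight at most $|S|/2$. Hence, summing over unordered edges,

$$\sum a_{SS'}\big(\psi(S)\pm\psi(S')\big)^2\le\|\psi\|^2.$$

For finitely supported $\psi$, integrate the edge bound over the level sets of $\psi^2$ and apply Cauchy–Schwarz:

$$\phi\|\psi\|^2\le\sum a_{SS'}|\psi(S)^2-\psi(S')^2|\le\langle\psi-K\psi,\psi\rangle^{1/2}\|\psi\|.$$

These two inequalities give $0\le K\le1-\phi^2$. So a walk started at $S$ lies in a set $\mathcal B$ of tiles after $m$ steps with probability at most $(1-\phi^2)^m(|\mathcal B|/|S|)^{1/2}$.

Let $S$ have side $s$. If the walk visits no larger tile in $m$ steps, its last tile lies in the square of side $(2m+1)s$ concentric with $S$. This has probability at most $(2m+1)(1-\phi^2)^m$. Fix

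$$m=O(\kappa^2\log(2\kappa))$$

so that this bound is at most $1/2$. Restarting from $S$ after each unsuccessful attempt, we find a chain of at most $m$ steps to a first larger tile, at expected cost $O(m)$. Join any given point of $S$ successively to common points of consecutive tiles. The result is a certified curve of length at most $\sqrt2\,ms$ that ends in the larger tile.

Repeating this gives the following subroutine.

> **Climb.** Given $x$ and $\rho\in(0,1]$, produce a certified curve of length at most $3m\rho$ from $x$ to a point in a tile of side at least $\rho$. The expected cost is $O(m\ell)$.

Indeed, there are $O(\ell)$ rounds, and the sides at which they start sum to less than $2\rho$.

*Step 4: Joining two points.* The next subroutine is as follows.

> **Join.** Given $x,y$ with $|x-y|\le r\le1$, produce a certified curve from $x$ to $y$, of length $O(m^2r)$, within distance $4r$ of $x$. The expected cost is $O(m^3\ell^2)$.

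Set $\rho:=r/m$. Call a tile a *hub* if its side is at least $\rho$ and it meets the closed disc of radius $4r$ about $x$. Each hub contains a square of side $\rho$ within distance $6r$ of $x$. So there are $O(m^2)$ hubs.

Divide the segment from $x$ to $y$ by equally spaced points $x_0=x,\dots,x_n=y$, where $n=\lceil2r/s_0\rceil$. The first time an index $j$ is needed, run Climb from $x_j$. Record the curve and the hub $H(j)$ that it reaches.

Keep a set $\mathcal H$ of hubs, initially $\{H(0)\}$. As long as $H(n)\notin\mathcal H$, bisection of the index range finds, with $O(\ell)$ climbs, an index $j$ such that

$$H(j)\in\mathcal H,\qquad H(j+1)\notin\mathcal H.$$

Certify the segment $[x_j,x_{j+1}]$ by testing the $O(1)$ squares of side $s_0$ that meet it. Together with the two climbs, it forms a bridge of length at most $7r$ between these hubs. Add $H(j+1)$ to $\mathcal H$.

After $O(m^2)$ rounds, $H(n)$ belongs to $\mathcal H$, and the bridges form a tree on $\mathcal H$. Follow the climb from $x$, the bridges from $H(0)$ to $H(n)$, and the climb from $y$ in reverse. Inside each hub, connect the arrival and departure points by a straight segment. Hubs and the disc are convex, so the whole curve is certified and stays in the disc. Its length and cost are as stated.

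*Step 5: Shrinking a loop.* We maintain a closed certified curve with nonzero winding number, diameter at most $R$, and length at most $Cm^2R$. Here $C\ge2$ is an absolute constant at least as large as that in the length bound for Join.

Begin with $R=8$ and the boundary of $[-1,2]^2$. There $|g|\ge1$, so by (6) this curve meets $O(L)$ tiles and can be certified at cost $O(L\ell)$. For any $p\in\mathbb P$, linear interpolation deforms $g(x)$ on this curve into $p-x$ without creating a zero. The winding number is therefore 1.

Given a loop, put $r:=R/32$. Cut the loop into $J=O(m^2)$ arcs of length at most $r$, at points $v_0,\dots,v_J=v_0$. Set

$$v_{j,k}:=v_0+\frac k{32}(v_j-v_0),\qquad 0\le j\le J,\quad 0\le k\le32.$$

Adjacent points in this array are at most $r$ apart. On the row $k=32$, connect them by the arcs of the loop. On the other three sides of the array all points equal $v_0$, and we use constant curves. Connect every remaining adjacent pair by Join.

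Each cell of the array now gives a closed certified curve, of diameter at most $10r\le R/2$ and length at most $4Cm^2r\le Cm^2R/2$. The winding numbers of the cells sum to that of the old loop. Keep a cell with nonzero winding number, and halve $R$. The new loop lies within $2R$ of the old one, so all loops stay in a fixed bounded region, as Step 1 required.

A certified loop of diameter at most $s_0$ has winding number zero: on it $|g|\ge8Ls_0$, while $g$ varies by at most $Ls_0$. The search must therefore stop within $O(\ell)$ halvings. Each halving calls Join $O(m^2)$ times. The expected total cost is

$$O(m^5\ell^3)=O\big(\kappa^{10}\log^5(2\kappa)\,\ell^3\big), \tag{9}$$

which proves the theorem. □

We have not tried to optimize the power of $\kappa$. Randomization matters only for that dependence. Trying all chains of at most $m$ steps in Step 3 gives a deterministic search with $O(\ell^3)$ evaluations for each fixed $\kappa$.

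Now suppose that in period $t$ the forecaster announces $p^t$ and sees only $F(p^t,\xi^t)\in\mathbb P$. The shocks $\xi^t$ are independent and identically distributed.

**Corollary 1** (Learning from noisy outcomes). *Suppose $\theta<W^*$ and $f$ is admissible. There are rules, knowing $\mathbb P$, $L$ and $\kappa$, with the following properties.*

*(i) If $0<\varepsilon\le1$ and $h\le\varepsilon/(40L)$, an $\varepsilon$-steady state is named with probability at least $9/10$ within $O(\kappa^{11}\varepsilon^{-2}\log^4(2L/\varepsilon))$ periods.*

*(ii) For a given horizon $T\ge2$ with $h\le1/(40L\sqrt T)$,*

$$E\sum_{t=1}^T|f(p^t)-p^t|=O\big(\kappa^{11}\sqrt T\log^4(LT)\big).$$

**Proof.** To evaluate at $x$, announce $\Pi x$ repeatedly and return $\bar F_k-x$, where $\bar F_k$ is the mean of the $k$ outcomes. Hoeffding's inequality gives

$$\Pr\{|\bar F_k-f(\Pi x)|>r\}\le4e^{-kr^2}.$$

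We may imagine that an independent sequence of outcomes is drawn in advance for every dyadic center. Replace each resulting answer that violates (4) by the true value. Conditional on the sequences, Theorem 1 applies to these corrected answers. The actual search agrees with the corrected search until it first uses an inaccurate answer.

For (i), let $n$ be twenty times the bound (9), and abandon the search after $n$ evaluations. Use $k=\lceil10^4\varepsilon^{-2}\log(80n)\rceil$ outcomes for each. The probability of using an inaccurate answer is at most $1/20$. By Markov's inequality, so is the probability that the corrected search is abandoned. The number $nk$ satisfies the stated bound.

For (ii), set $\varepsilon:=T^{-1/2}$, $\Lambda:=\log(4T^3)$ and $r_k:=(\Lambda/k)^{1/2}$. End an evaluation at the first $k$ with

$$101r_k\le\max\{|\bar F_k-x|,\varepsilon\}.$$

This happens by $k_{\max}=O(\Lambda T)$. Once the search has stopped, announce its result in all remaining periods.

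Call a sequence *good* if $|\bar F_k-f(\Pi x)|\le r_k$ for all $k\le k_{\max}$. Put $G:=\max\{|g(x)|,\varepsilon\}$. A good sequence yields an answer satisfying (4), and the evaluation has ended once $102r_k\le G$. It thus lasts $O(1+\Lambda/G^2)$ periods, each with bias at most $\min\{G,\sqrt2\}$. Its total bias is $O(\Lambda/\varepsilon)$.

At most $T$ sequences are opened, and each is bad with probability at most $k_{\max}/T^3$. Runs that open a bad sequence therefore contribute $O(\Lambda)$ to the expected total bias. In the other runs, the periods after the search contribute at most $\varepsilon T$. Multiplying (9) by $\Lambda/\varepsilon$ completes the proof. □

## 3. EXAMPLES

For the test functions in (2), the mean of $\mathrm{Id}+Du$ is $\mathrm{Id}$, and the mean of its determinant is 1. By Jensen's inequality, $W^*=W(\mathrm{Id})$ whenever $W(A)$ is a convex function of $(A,\det A)$. These are the polyconvex functions of Ball (1977). They supply our first two groups of examples.

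**3.1. The divergence condition.** For $W(A)=\operatorname{tr}A$ we get $W^*=2$. A $C^1$ map satisfying (1) on the compact set $\mathbb P$ is Lipschitz and has $\operatorname{div}f\le\theta$ for some $\theta<2$. Thus Corollary 1 covers every map in Theorem 1 of Flåm and Sandsmark (2000). Up to logarithms, a steady state is learned at the rate at which one estimates a single mean.

Their preferred weights $1/(1+t)$ carry no such uniform guarantee. Take $T\ge8$, $\gamma:=1/\log T$, no noise, and

$$f(p)=(p_1+\gamma(1-p_1),\,1/2)$$

on the unit square. Here $\operatorname{div}f\le1$. Starting from $p_1=0$, their moving average satisfies

$$1-p_1^t=\prod_{k<t}\Big(1-\frac\gamma{1+k}\Big)\ge e^{-3}\qquad(t\le T).$$

Its bias stays above $e^{-3}/\log T$ throughout.

**3.2. Other restrictions.** The same search works under any one of the following conditions, holding almost everywhere with a margin $\gamma>0$:

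$$\det Df\le1-\gamma,\qquad\det(\mathrm{Id}-Df)\ge\gamma,\qquad\frac{\partial f_2}{\partial p_1}-\frac{\partial f_1}{\partial p_2}\ge\gamma.$$

Given an upper bound on $\kappa$, it need not know which one holds.

To illustrate the first, let price-taking firms with strongly convex costs supply two goods. Their total supply $q(p)$ is the Lipschitz gradient of a convex function, so $\det Dq\ge0$. Let mean inverse demand $P$ be $C^1$ with values in $\mathbb P$. Suppose good 1 shows a bandwagon effect, good 2 is ordinary, and the cross effects agree in sign:

$$\partial_1P_1\ge0\ge\partial_2P_2,\qquad\partial_2P_1\,\partial_1P_2\ge0.$$

Then $f=P\circ q$ has $\det Df\le0$, however strong the bandwagon effect is. Kinks caused by capacity limits are allowed.

The third condition covers cases where averaging cycles. On the unit disc, let $f(p)$ be $\Pi(2p)$ rotated through $\pi/4$. The condition holds with $\gamma=1/\sqrt2$. Under $\dot p=f(p)-p$, the radius obeys $\dot r=\min\{2r,1\}/\sqrt2-r$. Every nonzero solution therefore approaches a periodic orbit.

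**3.3. Hard instances.** We now show that $W^*$ cannot be replaced by any larger number. The proof hides the steady states at the end of a thin tube, as in Hirsch, Papadimitriou and Vavasis (1989). Choosing the tube at random follows the lower bounds for local search of Aldous (1983), Aaronson (2006), and Sun and Yao (2009).

**Theorem 2** (Slow learning above the threshold). *Suppose $\theta>W^*$ and $\mathbb P=[0,1]^2$. There are $L$ and $c>0$, depending only on $W$ and $\theta$, such that the following holds for every $h$, all small $\varepsilon$, and all large $T$.*

*A randomized rule that names an $\varepsilon$-steady state with probability at least $1/2$ for every admissible $f$ needs, in the worst case, at least*

$$\frac{c}{\varepsilon\log^2(1/\varepsilon)}\ \text{ exact evaluations},\qquad\text{or}\qquad\frac{c}{\varepsilon^3\log^2(1/\varepsilon)}\ \text{ noisy observations}.$$

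*In the noisy case, the two coordinates of the outcome are independent Bernoulli variables with means $f_1(p)$ and $f_2(p)$. With this noise, every rule has expected total bias at least $c(T/\log T)^{2/3}$ over $T$ periods for some admissible $f$.*

*If $W(\mathrm{Id})<\theta$, these bounds hold already among maps with $W(Df)\le\theta$ almost everywhere.*

**Proof.** *Step 1: Meeting the restriction.* Choose a test function $u_0$ whose integral in (2) is below $\theta$. If $W(\mathrm{Id})<\theta$, take $u_0=0$. By uniform continuity of $W$ on bounded sets, there is $a\in(0,1]$ with

$$\int_{[0,1]^2}\max_{\|A\|\le a}W(\mathrm{Id}+Du_0+A)\le\theta.$$

Extend $u_0$ periodically, and put $u(p):=\lambda u_0(p/\lambda)$. Here $\lambda\le h$ is dyadic and so small that $|u|\le\varepsilon/4$. For every $a$-Lipschitz field $G$, the map $p\mapsto p+G(p)+u(p)$ then satisfies (3). It is $(L-1)$-Lipschitz with $L:=3+\operatorname{Lip}(u_0)$. When $u_0=0$, the restriction holds pointwise almost everywhere.

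*Step 2: A random tube.* Let $N=2^n$ be large, and put $d:=1/(2N)$. Use the horizontal coordinate $z:=(p_1-1/4)/d$, so that $0\le z\le N$ corresponds to $1/4\le p_1\le3/4$.

For $k=0,\dots,n$, let $Z_k$ vanish on $(-\infty,0]$ and be continuous and linear between consecutive integers. Its values at the positive integers, called *knots*, are uniform on $[-1,1]$. All knots are independent. Define

$$Y(z):=\frac12+\frac d4\sum_{k=0}^n2^kZ_k(z/2^k).$$

Then $|Y-1/2|\le1/4$, and as a function of $p_1$ the slope of $Y$ is at most $(n+1)/2$ in absolute value. The *tube* is the set where $|p_2-Y(z)|<d$.

Write $[t]_\alpha^\beta$ for $t$ truncated to $[\alpha,\beta]$. For $j=1,\dots,N$ define

$$\begin{aligned}
\vartheta(p)&:=-\min\{\pi/2+2\pi p_1,\ \pi\}\,\big[(p_2-Y(z))/d\big]_{-1}^{1},\\
b_j(p)&:=[j-z]_0^1,\\
V_j&:=b_j\,(\cos\vartheta,\sin\vartheta)+(1-b_j)\,(-1,0),\\
G_j(p)&:=2\varepsilon\Big(V_j(p)+\tfrac14\big((\tfrac12,\tfrac12)-p\big)\Big),\\
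f^{j}(p)&:=p+G_j(p)+u(p).
\end{aligned}$$

For $z\ge0$, the field $V_j$ points left outside the tube. For $0\le z\le j-1$ it makes one full turn across the tube, and this turn is removed between $z=j-1$ and $z=j$.

The Lipschitz constant of $G_j$ is at most $C\varepsilon nN$ for an absolute $C$. Take the largest $n$ for which this is at most $a$. Then $N$ is of order $1/(\varepsilon\log(1/\varepsilon))$.

On each side of the square, the inward component of $V_j$ is nonnegative, so that of $G_j$ is at least $\varepsilon/4$. As $G_j$ is 1-Lipschitz, the $i$th coordinate of $p+G_j(p)$ is nondecreasing in $p_i$. It therefore lies in $[\varepsilon/4,1-\varepsilon/4]$. Hence $f^j$ maps the square into itself and is admissible.

Wherever $|V_N|=1$, the bias under $f^N$ is at least $2\varepsilon(1-\sqrt2/8)-\varepsilon/4>\varepsilon$. So every $\varepsilon$-steady state of $f^N$ lies in the *tip* of the tube, where $N-1<z<N$. Moreover, $f^j$ and $f^N$ differ only on

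$$D_j:=\{p\text{ in the tube}:\ j-1<z<N\}.$$

*Step 3: The continuation is hard to guess.* Let $\mathcal G_j$ be generated by the knots $Z_k(i)$ with $i\le\lceil j/2^k\rceil$. These knots determine $f^j$. Put

$$\omega_j(p):=\frac{64}{2+z-j}\quad\text{if }j-1<z<N,\qquad\omega_j(p):=0\quad\text{otherwise}.$$

We claim that, for every $p$,

$$\Pr\{p\in D_j\mid\mathcal G_j\}\le\omega_j(p). \tag{10}$$

Only the case $j+2\le z<N$ needs proof. Choose $k$ with $2^{k+1}\le z-j<2^{k+2}$. The knot of $Z_k$ nearest to $z/2^k$ has index at least $j/2^k+3/2$, so it is not among those generating $\mathcal G_j$. Its coefficient in $Y(z)$ is at least $d2^k/8$. Given all other knots, the probability that $p$ lies in the tube is thus at most $8/2^k\le32/(z-j)$. This proves (10).

Note also that $\sum_j\omega_j(p)\le64(1+\log N)$ for every $p$.

*Step 4: Comparing two experiments.* Consider a rule that makes $T$ announcements and then names a point. Let $\Pr_j$ be the joint law of the knots and the history when the map is $f^j$.

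With exact evaluations, put $B:=1$. In the noisy case, the Bernoulli means on $D_j$ are bounded away from 0 and 1, and they differ by $O(\varepsilon)$ between $f^j$ and $f^N$. One observation there has relative entropy at most $C_1\varepsilon^2$, for an absolute $C_1$. In this case put $B:=\lceil1/(50C_1\varepsilon^2)\rceil$.

Suppose $T\le c_1BN/n$, where $c_1$ is a small absolute constant. By averaging over $j$ and applying Markov's inequality, we can fix $j\le N/2$ with

$$\Pr\nolimits_N\Big\{\sum_{t\le T}\omega_j(p^t)>B/20\Big\}\le\frac1{10}. \tag{11}$$

Interrupt the history at the $B$th announcement in $D_j$, if there is one, before the answer is seen. The interrupted history contains at most $B-1$ answers from $D_j$. With exact evaluations, its law given the knots is the same under $f^j$ and $f^N$. With noise, the chain rule bounds the relative entropy of these laws by $1/50$. By Pinsker's inequality, they differ by at most $1/10$ in total variation.

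Consider two events, both determined by the knots and the interrupted history:

- $\mathcal A_1$: an interruption occurs, and the weights $\omega_j(p^t)$ up to and including that time sum to at most $B/20$.
- $\mathcal A_2$: no interruption occurs, and the named point lies in the tip.

Under $\Pr_j$, the knots outside $\mathcal G_j$ are independent of $\mathcal G_j$ and the entire history. Count the announcements in $D_j$ made while the running sum of weights is at most $B/20$. By (10), this count has mean at most $B/20$. On $\mathcal A_1$ it is at least $B$, so $\Pr_j(\mathcal A_1)\le1/20$. Again by (10), for large $N$,

$$\Pr\nolimits_j(\mathcal A_2)\le\frac{64}{1+N/2}\le\frac1{20}.$$

It follows that $\Pr_N(\mathcal A_1\cup\mathcal A_2)\le2/10$.

Success under $f^N$ implies $\mathcal A_1$, $\mathcal A_2$, or the event in (11). Its probability is therefore at most $3/10$, and the same bound holds for some fixed choice of knots. Since $N/n$ is of order $1/(\varepsilon\log^2(1/\varepsilon))$, the first two bounds follow.

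Finally, take $\varepsilon:=c_2(T\log^2T)^{-1/3}$ with $c_2$ small. If a rule had expected total bias at most $\varepsilon T/2$ for all admissible $f$, its announcement in a uniformly chosen period would be an $\varepsilon$-steady state with probability at least $1/2$. This contradicts the bound for noisy observations. □

The exponents 1 and 3 cannot be raised. For any Lipschitz $f$, one may repeatedly bisect the initial square by straight cuts, certify the cuts with squares of side $s_0$, and keep a half with nonzero winding number. This classical method uses $O(L/\varepsilon)$ evaluations. With noise, each costs $O(\varepsilon^{-2}\log(2L/\varepsilon))$ periods.

Nor is it enough to keep the Jacobian away from the identity. In the last proof take $a=1/2$ and $u(p)=\lambda(\cos(p_1/\lambda),\sin(p_1/\lambda))$, with $\lambda=\varepsilon/4$. The resulting maps are just as hard, although $\|Df-\mathrm{Id}\|\ge1/2$ almost everywhere. Rapid oscillation is the reason why the threshold is $W^*$ and not $W(\mathrm{Id})$.

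## 4. EXTENSIONS

The results apply to the games with two interaction parameters described by Flåm and Sandsmark (2000, Section 4). Let player $i$ choose $x_i$ from a convex set of diameter at most $D$. Suppose the player's payoff is concave and differentiable in $x_i$, with marginal payoff $m_i(A(x),x_i)$, where $A(x)\in\mathbb P$. Given a forecast $p$, the player chooses $B_i(p)$ satisfying

$$\langle m_i(p,B_i(p)),\,y-B_i(p)\rangle\le0\quad\text{for all feasible }y.$$

Put $f:=A\circ B$, and suppose $m_i$ is $\Gamma$-Lipschitz in $p$. At an $\varepsilon$-steady state, concavity bounds the gain from any deviation by $\Gamma D\varepsilon$. So if $f$ meets the hypotheses of Theorem 1, the search yields a $\Gamma D\varepsilon$-Nash equilibrium. The number of players affects its cost only through $L$ and $\kappa$.

The threshold is special to two parameters. With one parameter, bisection needs only logarithmically many evaluations for any Lipschitz map. With three, the analogue of Theorem 1 is false. To see this, take the hard maps of Theorem 2 for $W=\operatorname{tr}$ and $\theta=5/2$, and append a constant third component. Their divergence is at most $5/2$, which is below the three-dimensional value $W^*=3$. Yet finding their steady states is as hard as before.

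Two questions remain open here. The first is the critical case $\theta=W^*$, which includes the weak monotonicity conditions of Hollender, Lawrence and Segal-Halevi (2023). The second arises when $W^*<\theta\le W(\mathrm{Id})$. In that range our general construction meets the restriction on arbitrarily small squares, and we do not determine when it can be made to hold almost everywhere.
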